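# The Worst-Case Approximation Ratio of a Penalty Method for Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quality of the limit points of Broesamle's penalty and regularization methods. The objective is strongly convex with condition number $\kappa$, and the only constraint on $x\in\mathbb R^n$ is $\|x\|_0\le S$. Quality is measured by the attained fraction of the optimal decrease from $f(0)$.

For the quadratic penalty term $\sum_i x_i^2y_i^2$, we consider runs that return local minimizers, satisfy a warm-start descent condition, and double the penalty parameter from a value at most the Lipschitz constant of the gradient. Every accumulation point attains a fraction of at least $c\min\{S/n,1/S\}^3$. For fixed $\kappa>1$ and $n\ge CS^2$, the order $(S/n)^3$ is exact, so the worst case is poorer than a random choice of the support. Here $c$ and $C$ depend only on $\kappa$. For the terms $\sum_i x_i^2y_i^p$ with $p>1$ and $n\ge CS^p$, the exact exponent is $(p+1)/(p-1)$.

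Finally, no admissible penalty or regularization function yields a dimension-free guarantee. For each of them, we construct almost perfectly conditioned quadratic problems with a bad sequence of subproblem solutions. It starts at a global minimizer, consists of local minimizers that are optimal in a fixed region, and attains an arbitrarily small fraction in the limit.

**Keywords:** Cardinality constraint, Penalty method, Regularization method, Approximation ratio, Worst-case analysis

## 1 Introduction

This paper concerns the cardinality-constrained optimization problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le S, \tag{CCOP}
$$

where $1\le S<n$. Throughout, $f$ is twice continuously differentiable with

$$
\alpha I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad \alpha>0,\qquad \nabla f(0)\ne0, \tag{1}
$$

and $\kappa:=L/\alpha$. The model case is best subset selection with a design matrix of full column rank.

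We write $\|x\|_0$ for the number of nonzero entries of $x$, $\|x\|$ for its Euclidean norm, and $e$ for the all-ones vector. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. With $f^*$ the optimal value of (CCOP), the *approximation ratio* of a feasible point is

$$
\operatorname{rat}(x):=\frac{f(0)-f(x)}{f(0)-f^*}.
$$

In regression, this compares the explained variance with that of the best subset.

Broesamle [1] proposed a general penalty method and a general regularization method for the continuous reformulation of [2], extending ideas from [3, 4]. He proved that feasible limits of KKT points are M-stationary under CC-MFCQ. His experiments suggest much more. The quadratic penalty term found the global minimizer in all Rosenbrock instances and performed best overall on the portfolio instances. We ask how far the convergence theorem can be improved towards a statement on objective values.

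Earlier refinements of such theorems are local. They concern second-order conditions [5] or the index of the limit [6], and B-stationary limits can be enforced by exchanging variables [7]. None of these properties distinguishes good from bad local minimizers with $S$ nonzero entries. The stronger notion of $L$-stationarity [8] does exclude some of them. Approximation ratios are known for greedy selection, which attains $1-\exp(-1/\kappa)$ [9, 10]. On the negative side, the trimmed lasso has many poor local minimizers for large penalty parameters [11], and statistical lower bounds for local descent with separable penalties are given in [12]. We are not aware of an earlier approximation ratio for methods of the type in [1, 3] with locally solved subproblems.

We obtain three results.

1. For the penalty function $x^2|y|^p$ with $p>1$, every accumulation point of a warm-started run (Definition 2.2) with initial parameter $\rho^0\le L$ has a ratio of at least $c\min\{S/n,S^{1-p}\}^{(p+1)/(p-1)}$, where $c=c(p,\kappa)>0$ (Theorem 3.5).
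2. For fixed $\kappa>1$ and $n\ge C(p,\kappa)S^p$, this order cannot be improved (Corollary 4.4). The example defeats exact path following from $\rho=0$. It also defeats alternating minimization from every starting point, for every $\rho^0\le L$.
3. For every function admitted in [1], and for both methods, local minimizers that start at a global one and are optimal in a fixed region can converge to an arbitrarily small ratio in high dimension (Theorem 5.2).

For comparison, a uniformly random support has an expected ratio of at least $S/(\kappa n)$. The worst case of the quadratic penalty term is thus of the order of the cube of this bound.

Section 2 recalls the two methods. Section 3 proves the guarantee, and Section 4 gives the matching example. Section 5 treats general penalty and regularization functions.

## 2 Preliminaries

### 2.1 The penalty and regularization subproblems

Let $Y:=\{y\in[0,1]^n: e^Ty\ge n-S\}$. If $|J|=S$ and $K$ is the complement of $J$, then every $y\in Y$ satisfies

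$$
\sum_{i\in K}(1-y_i)\le\sum_{j\in J}y_j\le S. \tag{2}
$$

The subproblems of the two methods, with parameters $\rho\uparrow\infty$ and $t\downarrow0$, are

$$
\min_{x\in\mathbb R^n,\ y\in Y}\ F_\rho(x,y):=f(x)+\rho\sum_{i=1}^n\phi(x_i,y_i), \tag{PEN($\rho$)}
$$

$$
\min_{x\in\mathbb R^n,\ y\in Y}\ f(x)\quad\text{s.t.}\quad\phi(x_i,y_i)\le t,\quad i=1,\dots,n. \tag{REG($t$)}
$$

The function $\phi$ is subject to the following requirements, where $\phi_x$ and $\phi_y$ denote its partial derivatives.

**Condition 2.1** ([1], Condition 3.1) *The function $\phi:\mathbb R^2\to\mathbb R$ is continuously differentiable, and the following holds for $\xi\in\mathbb R$ and $\eta\ge0$.*

**A)** *$\phi(\xi,\eta)\ge0$, with equality exactly when $\xi\eta=0$.*

**B)** *$\phi_x(\xi,0)=\phi_y(0,\eta)=0$. If $\xi\neq0$ and $0<\eta\le1$, then $\phi_x(\xi,\eta)\ne0$ and $\phi_y(\xi,\eta)>0$.*

**C)** *Along sequences with $\xi^k\neq0$ and $\eta^k>0$, we have $\phi_x/\phi_y\to0$ if the limit is $(\xi^*,0)$ with $\xi^*\ne0$, and $\phi_y/\phi_x\to0$ if the limit is $(0,\eta^*)$ with $\eta^*>0$.*

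Parts A) and B) imply $\phi_x(0,\eta)=0$, and $\phi_x>0$ on $(0,\infty)\times(0,1]$. In particular, $\phi$ is nondecreasing in both arguments on $[0,\infty)\times[0,1]$.

### 2.2 Runs of the penalty method

The implementation in [1] doubles $\rho$ and starts each subproblem from the previous solution. We model this as follows, with

$$
V_\rho(y):=\min_xF_\rho(x,y).
$$

**Definition 2.2** Let $\rho^k=2^k\rho^0$ with $\rho^0>0$. A sequence $(x^k,y^k)_{k\ge0}$ is a *run* if, for all $k$,

- (R1) $(x^k,y^k)$ is a local minimizer of (PEN($\rho^k$)), and
- (R2) $F_{\rho^{k+1}}(x^{k+1},y^{k+1})\le V_{\rho^{k+1}}(y^k)$.

Condition (R2) holds for every descent method that first reoptimizes $x$ with $y=y^k$ fixed. For the terms of Section 3, this first step is a strongly convex problem. Changes of the support are not restricted in any other way. We do not claim that the interior-point solver used in [1] satisfies (R2).

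We also record the benchmark from the introduction. Let $b:=-\nabla f(0)$. By (1),

$$
f(0)-f^*\le\frac{1}{2\alpha}\min\{\|b\|^2,\ S\|b\|_\infty^2\}. \tag{3}
$$

Minimizing over a fixed support $J$ decreases $f$ by at least $\|b_J\|^2/(2L)$. Averaging over all $J$ with $|J|=S$ gives an expected ratio of at least $S/(\kappa n)$.

## 3 An approximation guarantee

### 3.1 Penalty term

In Sections 3 and 4, we use $\phi(\xi,\eta)=\xi^2|\eta|^p$ with $p>1$. This function satisfies Condition 2.1, and $p=2$ gives the quadratic term of [1]. We abbreviate

$$
q:=\frac2{p-1},\qquad\theta:=1+\frac1p,\qquad r:=2\rho .
$$

Note that $pq=q+2$ and $q+1=(p+1)/(p-1)$.

**Lemma 3.1** *Let $\|x\|_0>S$. Then $\sum_ix_i^2y_i^p$ has a unique minimizer $y(x)$ over $Y$, which depends continuously on $x$. It is given by*

$$
y_i=\min\{1,(\tau/|x_i|)^q\},
$$

*where $y_i=1$ if $x_i=0$, and $\tau>0$ is determined by $e^Ty=n-S$. More than $S$ indices satisfy $|x_i|>\tau$.*

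*Proof* The problem is convex with linear constraints. Its KKT conditions read $px_i^2y_i^{p-1}=\delta-\nu_i$. Here $\delta\ge0$ belongs to the sum constraint, and $\nu_i$ is nonpositive at $y_i=0$, nonnegative at $y_i=1$, and zero otherwise.

If $\delta=0$, then $y$ vanishes on the support of $x$, which contradicts $y\in Y$. Hence $\delta>0$, the sum constraint is active, and $y>0$. The formula follows with $\tau^2=\delta/p$.

The sum of its right-hand sides increases strictly with $\tau$ until it reaches $n$, so $\tau$ is unique. Continuity follows from uniqueness and the compactness of $Y$. The last claim follows from $\sum_i(1-y_i)=S$ and $y>0$. □

### 3.2 Properties of the penalty subproblems

Let $g=\|\nabla f(0)\|_\infty$. Replacing $f$ by $x\mapsto Lg^{-2}\big(f(gx/L)-f(0)\big)$ and $\rho$ by $\rho/L$ preserves runs, ratios and $\kappa$. For the remainder of Section 3, we therefore assume

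$$
f(0)=0,\qquad L=1,\qquad\alpha=1/\kappa,\qquad\|b\|_\infty=1 .
$$

At a local minimizer $(x,y)$ of (PEN($\rho$)), convexity in $x$ gives $F_\rho(x,y)=V_\rho(y)$, and the vector $v:=-\nabla f(x)$ satisfies

$$
v_i=ry_i^px_i,\qquad i=1,\dots,n. \tag{4}
$$

The next result uses second-order information to bound entries from below, in the spirit of [13].

**Lemma 3.2** *Let $(x,y)$ be a local minimizer of* (PEN($\rho$)) *with $v\ne0$. Then $\|x\|_0>S$, $y=y(x)$ and $\|v\|_\infty\le r\tau$. The set $A:=\{i:y_i<1\}$ has at least $S+1$ elements, and all but at most one of them satisfy $y_i\le r^{-1/p}$.*

*Proof* By convexity, $y$ minimizes the penalty term for fixed $x$. If $\|x\|_0\le S$, the minimum is zero, and (4) gives $v=0$. Thus Lemma 3.1 applies. It yields $|A|\ge S+1$ and, with (4), $|v_i|\le r\tau y_i^{(p+1)/2}\le r\tau$.

Take distinct $i,j\in A$ and consider, for small $|s|$, the feasible curve

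$$
y_i(s)=y_i+s,\qquad y_j(s)=y_j-s,\qquad x_l(s)=\operatorname{sign}(x_l)\,\tau\,y_l(s)^{-1/q}\quad(l=i,j),
$$

with all other entries fixed. Since $x_l(s)^2y_l(s)^p=\tau^2y_l(s)$, the penalty term is constant along it. Moreover,

$$
|x_l'(0)|=\frac{|x_l|}{qy_l},\qquad x_l''(0)=\frac{(q+1)x_l}{q^2y_l^2}.
$$

Local minimality, $\nabla^2f\preceq I$ and (4) give

$$
0\le\frac{d^2}{ds^2}f(x(s))\Big|_{s=0}\le\sum_{l\in\{i,j\}}\frac{x_l^2}{q^2y_l^2}\big(1-(q+1)ry_l^p\big).
$$

Hence $ry_l^p\le1$ for at least one of the two indices. □

We measure progress by the potential

$$
\Gamma_\rho(y):=-V_\rho(y)-\frac{\|b\|^2}{2r}.
$$

The subtracted term approximates the decrease that is available without selecting any index. Set

$$
\bar r:=\max\big\{(64\kappa^2n/S)^{p/(p-1)},\ (4S)^p\big\}.
$$

For $r\ge\bar r$, we have

$$
\frac n{r^2}\le\frac{Sr^{-\theta}}{64\kappa^2},\qquad Sr^{-\theta}\le Sr^{-1/p}\le\frac14. \tag{5}
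$$

**Lemma 3.3** *Let $r\ge\bar r$, and let $(x,y)$ be a local minimizer of* (PEN($\rho$)). *Then*

$$
\|x\|^2\ge\tfrac14Sr^{-\theta}\qquad\text{and}\qquad\Gamma_\rho(y)\ge\frac{\|x\|^2}{4\kappa}.
$$

*Proof* If $\|x\|>1/2$, the first inequality follows from (5). Otherwise, $\|v-b\|\le\|x\|$ gives $\|v\|_\infty\ge1/2$. By Lemma 3.2, $\tau\ge1/(2r)$, and at least $S$ indices satisfy

$$
x_j^2=\tau^2y_j^{1-p}\ge\tau^2r^{1-1/p}\ge\tfrac14r^{-\theta}.
$$

This proves the first inequality.

Strong convexity gives $0=f(0)\ge f(x)+v^Tx+\|x\|^2/(2\kappa)$. By (4), the penalty term equals $v^Tx/2$, and $v^Tx\ge\|v\|^2/r$. Furthermore, $\|v\|^2\ge\|b\|^2-2\sqrt n\|x\|$. Consequently,

$$
\Gamma_\rho(y)\ge\frac{\|x\|^2}{2\kappa}+\frac{\|v\|^2-\|b\|^2}{2r}\ge\frac{\|x\|^2}{2\kappa}-\frac{\sqrt n}{r}\|x\|.
$$

By (5) and the first inequality, $\sqrt n/r\le\|x\|/(4\kappa)$, and the claim follows. □

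The following two estimates control the loss caused by doubling $\rho$.

**Lemma 3.4**

*a) For all $\rho>0$ and $y\in Y$, we have $\Gamma_{2\rho}(y)\ge\frac12\Gamma_\rho(y)$.*

*b) Let $r\ge\bar r$, and let $(x,y)$ be a local minimizer of* (PEN($\rho$)) *with $\|x\|\le1/2$. Then*

$$
\Gamma_\rho(y)-\Gamma_{2\rho}(y)\le C_1Sr^{-\theta}+\frac{\sqrt n}r\|x\|,
$$

*where $C_1$ depends only on $p$.*

*Proof* a) Convexity and $f(0)=0$ give $F_{2\rho}(x/2,y)\le\frac12F_\rho(x,y)$ for all $x$. Thus $V_{2\rho}(y)\le\frac12V_\rho(y)$. The subtracted term in $\Gamma_\rho$ is halved as well.

b) We have $1/2\le\|v\|_\infty\le3/2$, so Lemma 3.2 applies. If $|A|\ge S+2$, then (5) gives

$$
\sum_i(1-y_i)\ge(S+1)(1-r^{-1/p})>S,
$$

which is impossible. Hence $|A|=S+1$. Choose $J\subset A$ with $|J|=S$ and $y_j\le r^{-1/p}$ on $J$, and let $K$ be its complement. By (2) and (5),

$$
\sum_{i\in K}(1-y_i)\le\sum_{j\in J}y_j\le Sr^{-1/p}\le\tfrac14 .
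$$

Now (4) yields $|x_i|\le C_0/r$ on $K$, with $C_0:=\frac32(4/3)^p$. Since $K$ contains an element of $A$, also $\tau\le C_0/r$.

Define $\Pi_J:=r\sum_Jy_j^px_j^2$ and $\Pi_K:=r\sum_Ky_i^px_i^2=v^Tx_K$. Using $1-y_i^p\le p(1-y_i)$, we obtain

$$
\Pi_J=r\tau^2\sum_Jy_j\le C_0^2Sr^{-\theta},\qquad
\Pi_K-\frac{\|v_K\|^2}r=r\sum_Ky_i^p(1-y_i^p)x_i^2\le pC_0^2Sr^{-\theta}.
$$

Also, $\|v_K\|^2\le(\|b\|+\|x\|)^2\le\|b\|^2+3\sqrt n\|x\|$.

For $x':=x-x_K/2$, we have $f(x')\le f(x)+\Pi_K/2+\|x_K\|^2/8$. Therefore,

$$
V_{2\rho}(y)\le f(x')+\Pi_J+\frac{\Pi_K}4\le V_\rho(y)+\frac{\Pi_J}2+\frac{\Pi_K}4+\frac{C_0^2n}{8r^2}.
$$

The left-hand side of the assertion equals $V_{2\rho}(y)-V_\rho(y)-\|b\|^2/(4r)$. Inserting the above bounds and (5) proves it with $C_1=(p+3)C_0^2/4$. □

### 3.3 Approximation result

**Theorem 3.5** *For every $p>1$ and $\kappa\ge1$, there is a constant $c>0$ with the following property. Let $f$ satisfy (1) with $L/\alpha=\kappa$, and let $(x^k,y^k)$ be a run for $\phi(\xi,\eta)=\xi^2|\eta|^p$ with $\rho^0\le L$. Then the run is bounded, and every accumulation point $x^*$ of $(x^k)$ is feasible for* (CCOP) *and satisfies*

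$$
\operatorname{rat}(x^*)\ge c\,\min\Big\{\frac Sn,\ S^{1-p}\Big\}^{\frac{p+1}{p-1}} .
$$

*Proof* We use the normalization of Section 3.2. From $F_{\rho^k}(x^k,y^k)\le F_{\rho^k}(0,y^k)=0$, it follows that the run is bounded and that $x_i^ky_i^k\to0$ for all $i$. Every element of $Y$ has at least $n-S$ positive entries, so $x^*$ is feasible.

Put $r_k:=2\rho^k$ and $\Gamma_k:=\Gamma_{\rho^k}(y^k)$. Then $-f(x^k)\ge\Gamma_k$, and (R2) states that $\Gamma_{k+1}\ge\Gamma_{2\rho^k}(y^k)$.

Let $k_0$ be the first index with $r_{k_0}\ge\bar r$. Since $r_0\le2$, we have $r_{k_0}\le2\bar r$. Set $U:=Sr_{k_0}^{-\theta}\le1$. Choose $N\in\mathbb N$, depending only on $p$ and $\kappa$, such that

$$
2C_12^{-N/p}+2^{-N/2}\le\frac1{64\kappa},
$$

and define $\gamma:=2^{-N}U/(64\kappa)$. Lemma 3.3 gives $\Gamma_{k_0}\ge U/(16\kappa)$. By Lemma 3.4 a), it follows that $\Gamma_{k_0+N}\ge4\gamma$.

Consider an index $k=k_0+l$ with $l\ge N$ and $\Gamma_k<4\gamma$. Lemma 3.3 gives $\|x^k\|^2\le2^{-N}U/4\le1/4$, and (5) gives $\sqrt n/r_k\le2^{-l}\sqrt U$. Hence, by Lemma 3.4 b),

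$$
\Gamma_k-\Gamma_{k+1}\le U\big(C_12^{-\theta l}+2^{-l-1-N/2}\big). \tag{6}
$$

The sum of the right-hand sides over all $l\ge N$ is at most $2^{-N}U(2C_12^{-N/p}+2^{-N/2})\le\gamma$.

We claim that $\Gamma_k\ge\gamma$ for all $k\ge k_0+N$. Suppose that $\Gamma_k<4\gamma$, and let $k'$ be the last index in $[k_0+N,k)$ with $\Gamma_{k'}\ge4\gamma$. Lemma 3.4 a) gives $\Gamma_{k'+1}\ge2\gamma$. Estimate (6) applies to all steps from $k'+1$ to $k$, so $\Gamma_k\ge2\gamma-\gamma$. This proves the claim.

Thus $-f(x^*)\ge\gamma$, while $-f^*\le\kappa S/2$ by (3). We conclude that

$$
\operatorname{rat}(x^*)\ge\frac{2^{-N}(2\bar r)^{-\theta}}{32\kappa^2}.
$$

Finally, $\bar r^{-\theta}=\min\{(S/(64\kappa^2n))^{q+1},(4S)^{-(p+1)}\}$, which gives the assertion. □

## 4 A matching example

### 4.1 The instances

Let $m:=n-S-1\ge S$. Partition the indices into $J=\{1,\dots,S\}$, $M=\{S+1,\dots,n-1\}$ and $\{n\}$, and put $K:=M\cup\{n\}$. Let $z_J(x)$ and $z_M(x)$ be the arithmetic means of the entries of $x$ on $J$ and $M$. For $0<\varepsilon\le1/4$, $0<\beta\le1$ and $g>0$, define

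$$
f(x):=\frac12\|x\|^2-\varepsilon\sqrt{Sm}\,z_J(x)z_M(x)-g\Big(\beta\sum_{j\in J}x_j+\frac12\sum_{i\in M}x_i+x_n\Big). \tag{7}
$$

The Hessian has unit diagonal, and its eigenvalues are $1$ and $1\pm\varepsilon$. With $D:=\varepsilon\sqrt{m/S}$, we have $\partial_lf(x)=x_l-T_l(x)$, where

$$
T_j(x)=g\beta+Dz_M(x)\quad(j\in J),\qquad T_i(x)=\frac g2+\frac{\varepsilon^2}Dz_J(x)\quad(i\in M),\qquad T_n(x)=g .
$$

The point $\bar x:=g\beta e_J$ has exactly $S$ nonzero entries, and $\nabla f(\bar x)$ vanishes on $J$. It is therefore a strict local minimizer of (CCOP), with $f(\bar x)=-Sg^2\beta^2/2$. Placing the value $g/2$ on $S$ indices of $M$ gives the objective value $-Sg^2/8$. Hence

$$
\operatorname{rat}(\bar x)\le4\beta^2. \tag{8}
$$

The variables in $J$ are almost useless on their own. However, the many small entries in $M$ inflate them through the term $Dz_M(x)$ for as long as these entries have not been penalized away.

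The next lemma is also needed in Section 5, so we state it for general $\phi$.

**Lemma 4.1** *Let $\phi$ satisfy Condition 2.1, let $f$ be given by (7), and fix $y\in Y$. If $x$ solves* (PEN($\rho$)) *or* (REG($t$)) *globally with this $y$ held fixed, then*

$$
0\le x_l\le T_l(x)\quad\text{for all }l,\qquad \frac g2\le T_i(x)\le\frac{4g}5\quad\text{for }i\in M.
$$

*Proof* Write $x=x^+-x^-$ with the positive and negative parts of $x$. Passing to $x^+$ does not increase any value $\phi(x_l,y_l)$, and

$$
f(x)-f(x^+)\ge\tfrac12\|x^-\|^2-\varepsilon\sqrt{Sm}\,z_J(x^-)z_M(x^-)\ge(\tfrac12-\varepsilon)\|x^-\|^2 .
$$

Thus $x\ge0$. If $x_l>T_l(x)$, then lowering $x_l$ to $T_l(x)$ decreases $f$ without increasing $\phi$. Hence $x_l\le T_l(x)$.

For $i\in M$, we use $\varepsilon^2/D\le1/4$ and $z_M(x)\le T_i(x)$ to obtain

$$
T_i(x)\le\frac g2+\frac{\varepsilon^2}D\big(g\beta+Dz_M(x)\big)\le\frac{3g}4+\frac{T_i(x)}{16}.
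$$

This gives $T_i(x)\le4g/5$. □

### 4.2 Properties of the penalty subproblems

We return to $\phi(\xi,\eta)=\xi^2|\eta|^p$. Let $a:=10(p+q)$, and assume

$$
\varepsilon^2m\ge1024\,a^{p-1}S^p,\qquad g=1,\qquad\beta=a\,10^{q+2}D^{-(q+1)}. \tag{9}
$$

The first condition is equivalent to $D\ge32(aS)^{1/q}$. It implies $m\ge S$. It also implies $\beta\le1$, because $3.2^{q+1}a^{1/q}\ge10$, as one checks separately for $q\ge1$ and $q\le1$.

Let $x(y)$ be the minimizer of $F_\rho(\cdot,y)$. It depends continuously on $y$ and satisfies

$$
(1+ry_l^p)x_l=T_l(x),\qquad l=1,\dots,n. \tag{10}
$$

With $Q_r:=\max\{(aS)^{1/q},(ar)^{1/(q+2)}\}$, define

$$
\begin{aligned}
W_r&:=\{y\in Y:\ ry_j^p\le3\ \ (j\in J),\quad y_i^p\ge0.9\ \ (i\in K)\},\\
X_r&:=\{x>0:\ x_j>Q_rx_n\ \ (j\in J),\quad x_i<0.9x_n\ \ (i\in M)\}.
\end{aligned}
$$

The set $W_r$ is compact and contains $e_K$. The set $X_r$ is open and convex.

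**Lemma 4.2** *Assume (9), and let $\rho>0$.*

*a) If $y\in W_r$, then $x(y)\in X_r$.*

*b) If $x\in X_r$, then $y(x)\in W_{2r}\subseteq W_r$.*

*c) The function $H_\rho(x):=\min_{y\in Y}F_\rho(x,y)$ is smooth on $X_r$, with $\nabla^2H_\rho\succeq\frac13I$ there.*

*Proof* a) By (10) and Lemma 4.1, $x=x(y)$ satisfies

$$
\frac1{1+r}\le x_n\le\frac{10/9}{1+r},\qquad\frac{1/2}{1+r}\le x_i\le\frac{8/9}{1+r}\quad(i\in M). \tag{11}
$$

In particular, $x_i<0.9x_n$ on $M$. For $j\in J$, we obtain $x_j\ge\frac14\big(\beta+\frac D{2(1+r)}\big)$, and therefore

$$
\frac{x_j}{x_n}\ge\frac{\beta r+D}9. \tag{12}
$$

The choice of $\beta$ gives

$$
\beta r+D\ge(\beta r)^{\frac1{q+2}}D^{\frac{q+1}{q+2}}=10(ar)^{\frac1{q+2}} .
$$

Together with $D\ge10(aS)^{1/q}$, this shows $x_j/x_n>Q_r$.

b) Let $B:=J\cup\{n\}$ and $\tau:=\big(\sum_{l\in B}x_l^{-q}\big)^{-1/q}$. Set $y_l=(\tau/x_l)^q$ on $B$ and $y_i=1$ on $M$. Then $\sum_By_l=1$ and $e^Ty=n-S$. For $j\in J$, we have $y_j\le(x_n/x_j)^q\le Q_r^{-q}$, so

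$$
\sigma:=\sum_{j\in J}y_j\le\frac1a,\qquad ry_j^p\le\frac1a. \tag{13}
$$

Hence $y_n^p=(1-\sigma)^p\ge1-p/a\ge0.9$. Since $1/q\le p$, it follows that $\tau=x_ny_n^{1/q}\ge0.9x_n>x_i$ for $i\in M$. Lemma 3.1 now gives $y=y(x)$, and $y\in W_{2r}$ by (13).

c) By the proof of b),

$$
H_\rho(x)=f(x)+\rho\sum_{i\in M}x_i^2+\rho\tau^2\qquad\text{on }X_r.
$$

We differentiate $\tau^2$ in a direction $d$. Put

$$
w_l:=d_l/x_l,\qquad \bar w:=\sum_By_lw_l,\qquad \Sigma:=\sum_By_l(w_l-\bar w)^2 .
$$

Then $\tau'=\tau\bar w$, $y_l'=qy_l(\bar w-w_l)$ and $w_l'=-w_l^2$. This yields

$$
(\tau^2)''=2\tau^2\big(\bar w^2-(q+1)\Sigma\big).
$$

Apply the Cauchy–Schwarz inequality to $y_n(w_n-\bar w)=-\sum_Jy_j(w_j-\bar w)$. Since $y_n=1-\sigma\ge1/2$, we obtain

$$
\Sigma\le\frac1{y_n}\sum_Jy_j(w_j-\bar w)^2\le4\sum_Jy_jw_j^2+4\sigma\bar w^2 .
$$

We have $4(q+1)\sigma\le1$ and $\tau^2y_jw_j^2=y_j^pd_j^2$. Thus, by (13),

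$$
\rho(\tau^2)''\ge-4(q+1)\sum_Jry_j^pd_j^2\ge-\tfrac25\|d\|^2 .
$$

The claim follows from $\nabla^2f\succeq\frac34I$. □

### 4.3 Convergence result

By *alternating minimization*, we mean the iteration $x\leftarrow x(y)$, $y\leftarrow y(x)$. Its limit for $\rho^k$ serves as the starting point for $\rho^{k+1}$.

**Theorem 4.3** *Let $p>1$ and $0<\varepsilon\le1/4$, and let $f$ be given by (7) and (9).*

*a) There is a smooth curve $(x_\rho,y_\rho)$, $\rho>0$, of strict local minimizers of* (PEN($\rho$)). *The points $x_\rho$ tend to the unconstrained minimizer of $f$ as $\rho\downarrow0$, and to $\bar x$ as $\rho\uparrow\infty$.*

*b) For every $0<\rho^0\le3/2$ and every starting vector in $Y$, alternating minimization produces the points $(x_{\rho^k},y_{\rho^k})$. They form a run.*

*c) The limit satisfies*

$$
\operatorname{rat}(\bar x)\le4a^210^{2q+4}\Big(\frac S{\varepsilon^2m}\Big)^{\frac{p+1}{p-1}} .
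$$

*Proof* a) Fix $\rho$ and start alternating minimization in $W_r$. By Lemma 4.2, the $x$-iterates remain in the compact set $x(W_r)\subset X_r$. The continuous map $x\mapsto x(y(x))$ strictly decreases $H_\rho$ except at its fixed points. Every accumulation point $\hat x$ is therefore a fixed point.

The smooth function $F_\rho(\cdot,y(\hat x))$ majorizes $H_\rho$, agrees with it at $\hat x$, and is stationary there. Hence $\nabla H_\rho(\hat x)=0$. By Lemma 4.2 c), $H_\rho$ has at most one stationary point in $X_r$. We call it $x_\rho$ and put $y_\rho:=y(x_\rho)$. It follows that the iteration converges to $(x_\rho,y_\rho)$.

For $x\in X_r$ and $y\in Y$, we have

$$
F_\rho(x,y)\ge H_\rho(x)\ge H_\rho(x_\rho),
$$

with equality throughout only at $(x_\rho,y_\rho)$. This point is thus a strict local minimizer. The set $\{(x,\rho):x\in X_{2\rho}\}$ is open, so the implicit function theorem and uniqueness show that the curve is smooth.

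By Lemma 4.1, the curve is bounded. Hence (10) gives $\nabla f(x_\rho)\to0$ as $\rho\downarrow0$. As $\rho\uparrow\infty$, the entries of $x_\rho$ on $K$ tend to zero by (11). For $j\in J$, (12) gives

$$
r(y_\rho)_j^p\le r\Big(\frac9{\beta r}\Big)^{q+2}\to0 .
$$

Now (10) shows that $(x_\rho)_j\to\beta$.

b) Let $r=2\rho^0\le3$, and let $y\in Y$ be arbitrary. By (10), $x=x(y)$ satisfies $1/8\le x_i\le1$ on $K$, and hence $x_j\ge D/32$ on $J$. More than $S$ entries exceed the threshold $\tau$ of Lemma 3.1. One of them lies in $K$, so $\tau<1$. Consequently,

$$
y_j(x)\le(32/D)^q\le\frac1{aS}\qquad(j\in J).
$$

By (2), $y_i(x)\ge1-1/a$ on $K$. Thus $y(x)\in W_r$, and the iteration converges to $(x_{\rho^0},y_{\rho^0})$ by the proof of a).

Lemma 4.2 b) gives $y_\rho\in W_{2r}$ for every $\rho$, so the claim follows by induction on $k$. Property (R1) holds by a). Property (R2) holds because the iteration is monotone and begins with an $x$-step.

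c) This is (8) with the value of $\beta$ from (9). □

**Corollary 4.4** *Fix $p>1$ and $\kappa>1$. There are constants $c,C>0$ such that the following holds whenever $n\ge CS^p$. The infimum of $\operatorname{rat}(x^*)$, taken over all $f$ satisfying (1) with $L/\alpha=\kappa$, all runs with $\rho^0\le L$, and all their accumulation points, lies between*

$$
c\,(S/n)^{\frac{p+1}{p-1}}\qquad\text{and}\qquad C\,(S/n)^{\frac{p+1}{p-1}} .
$$

*For the quadratic penalty term, it is of exact order $(S/n)^3$.*

*Proof* For $C\ge1$, we have $S/n\le S^{1-p}$, so the lower bound is Theorem 3.5. For the upper bound, take $\varepsilon=\min\{\frac14,\frac{\kappa-1}{\kappa+1}\}$, $L=1+\varepsilon$ and $\alpha=L/\kappa\le1-\varepsilon$. If $C$ is large, then $m\ge n/2$ and the first condition in (9) holds. Theorem 4.3 applies. □

The example also limits improvements in terms of stationarity. A point $x$ with $S$ nonzero entries is $\Lambda$-stationary in the sense of [8] only if

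$$
\|\nabla f(x)\|_\infty\le\Lambda\min_{x_j\ne0}|x_j|.
$$

Global minimizers have this property with $\Lambda=L$. The limit $\bar x$ requires $\Lambda\ge1/\beta$, which has order $(n/S)^{3/2}$ for $p=2$ and fixed $\varepsilon$.

## 5 General penalty and regularization functions

We now let $\phi$ be any function satisfying Condition 2.1. This includes the Kanzow–Kleinmichel-based functions of [1]. For the instances (7), we consider the region

$$
Y_0:=\Big\{y\in Y:\ \sum_{j\in J}y_j\le\tfrac12\Big\}.
$$

The *restricted subproblems* are (PEN($\rho$)) and (REG($t$)) with $Y$ replaced by $Y_0$. Both the restricted and the original subproblems have global solutions, because $f$ is coercive and $(0,e_K)$ is feasible. By (2), every $y\in Y_0$ satisfies $y_i\ge1/2$ on $K$.

For $\chi>0$, define

$$
\mu(\chi):=\max_{[0,\chi]\times[0,1]}\phi_y,\qquad\omega(\chi):=\sup_{(0,\chi]\times[1/2,1]}\frac{\phi_y}{\phi_x},
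$$

$$
\Delta(\chi):=S\max\{\omega(\chi),2\chi\},\qquad E(\chi):=\sqrt{2g\Delta(\chi)+\Delta(\chi)^2}.
$$

By Condition 2.1 B) and C) and compactness, these quantities are finite and tend to zero as $\chi\downarrow0$. They do not depend on $n$. Note that $\phi(\chi,1)\le\mu(\chi)$.

**Lemma 5.1** *Let $f$ be given by (7). Let $(x,y)$ be a global solution of an original or restricted subproblem with $x_i\le\chi$ on $K$. Then there is a number $z'\ge0$ with $z_M(x)-\Delta(\chi)/m\le z'\le z_M(x)$ such that*

$$
|x_j-g\beta-Dz'|\le E(\chi)\qquad(j\in J).
$$

*For the penalty method, we also have $\phi(x_j,y_j)\le S\mu(\chi)$ for all $j\in J$.*

*Proof* By Lemma 4.1, $x\ge0$. We first define $x_i'$ for $i\in K$. If $x_i=0$ or $y_i<1/2$, put $x'_i=0$.

Otherwise, the equation $\phi(h(\eta),\eta)=\phi(x_i,y_i)$ has a unique solution $h(\eta)\in(0,x_i]$ for each $\eta\in[y_i,1]$. The implicit function theorem gives $|h'|=\phi_y/\phi_x\le\omega(\chi)$. Put $x_i'=h(1)$.

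In both cases,

$$
\phi(x_i',1)\le\phi(x_i,y_i),\qquad0\le x_i-x_i'\le\max\{\omega(\chi),2\chi\}(1-y_i).
$$

By (2), $\sum_K(x_i-x_i')\le\Delta(\chi)$. Let $z'$ be the mean of the $x_i'$ over $M$, and put $x_j':=g\beta+Dz'$ on $J$.

The Hessian of $f$ is the identity on the block $K$, and $\partial_if(x)\ge-g$ there. Changing the entries on $K$ thus increases $f$ by at most $g\Delta(\chi)+\Delta(\chi)^2/2$. Changing the entries on $J$ afterwards decreases $f$ by exactly $\frac12\sum_J(x_j-x_j')^2$.

The point $(x',e_K)$ is feasible, and none of its $\phi$-values exceeds the corresponding one at $(x,y)$. Optimality gives $f(x')\ge f(x)$, which proves the first claim.

For the penalty method, comparison with $(x,e_K)$ and (2) yield

$$
\sum_{j\in J}\phi(x_j,y_j)\le\sum_{i\in K}\big(\phi(x_i,1)-\phi(x_i,y_i)\big)\le S\mu(\chi).\qquad\square
$$

**Theorem 5.2** *Let $\phi$ satisfy Condition 2.1, and let $S\ge1$, $0<\varepsilon\le1/4$, $0<\beta\le1$ and $\rho^0,t^0>0$. There is a $g>0$ such that, for all sufficiently large $n$, the instance (7) has the following properties.*

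*a) For all $\rho,t>0$, every global solution of a restricted subproblem is a local minimizer of* (PEN($\rho$)) *or* (REG($t$)), *respectively. It is a global minimizer if $\rho\le\rho^0$ or $t\ge t^0$, respectively.*

*b) As $\rho\uparrow\infty$ or $t\downarrow0$, the $x$-components of these solutions converge to $\bar x$, and $\operatorname{rat}(\bar x)\le4\beta^2$.*

*In particular, the penalty method has a run that starts at a global minimizer of* (PEN($\rho^0$)) *and whose $x$-components converge to $\bar x$.*

*Proof* Let $\eta_0:=1/(2S)$. We choose the following constants in this order, all independently of $n$:

- $g>0$ with $S\mu(g)<\phi(1,\eta_0)$;
- $\chi\in(0,g)$ with $E(\chi)\le g\beta/2$ and $S\mu(\chi)<\phi(g\beta/2,\eta_0)$;
- $\rho_1\ge\rho^0$ with $\rho_1\phi_x>g$ on $[\chi,g]\times[\frac12,1]$, and $t_1:=\min\{t^0,\phi(\chi,\frac12)\}$;
- $\zeta\in(0,g/4]$ with $\rho_1\phi_x<g/4$ on $[0,\zeta]\times[0,1]$ and $\phi(\zeta,1)\le t_1$.

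By Lemma 4.1, all global solutions below satisfy $0\le x_i\le g$ on $K$. For the penalty method, they also satisfy

$$
x_i+\rho\phi_x(x_i,y_i)=T_i(x). \tag{14}
$$

*Case 1: $\rho\ge\rho_1$ or $t\le t_1$.* Let $(x,y)$ solve the restricted subproblem. Since $y_i\ge1/2$ on $K$, we have $x_i\le\chi$ there. This follows from (14) for the penalty method, and from $\phi(x_i,y_i)\le\phi(\chi,\frac12)$ for the regularization method.

Lemma 5.1 now gives $x_j\ge g\beta/2$ on $J$. For both methods,

$$
\phi(g\beta/2,y_j)\le\phi(x_j,y_j)\le S\mu(\chi)<\phi(g\beta/2,\eta_0),
$$

where we used $t\le\phi(\chi,1)\le\mu(\chi)$ for the regularization method. Hence $y_j<\eta_0$ on $J$. The additional constraint in $Y_0$ is inactive, so $(x,y)$ is a local minimizer of the original subproblem.

*Case 2: $\rho\le\rho_1$ or $t\ge t_1$.* Let $(x,y)$ be a global solution of the original subproblem. We first show that $x_i\ge\zeta$ on $M$. If $x_i<\zeta$, then for the penalty method the left-hand side of (14) is below $g/2\le T_i(x)$, a contradiction. For the regularization method, raising $x_i$ to $\zeta$ would preserve feasibility and decrease $f$.

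Lemma 5.1, applied with $g$ in place of $\chi$, gives

$$
x_j\ge D\big(\zeta-\Delta(g)/m\big)-E(g)\qquad(j\in J).
$$

Since $D\to\infty$ as $n\to\infty$, we have $x_j\ge1$ for all sufficiently large $n$.

For the penalty method, and for the regularization method with $t\le\phi(g,1)$, it follows that

$$
\phi(1,y_j)\le S\mu(g)<\phi(1,\eta_0),
$$

so that $y\in Y_0$. If $t>\phi(g,1)$, then $(x,e_K)$ is feasible and has the same objective value. In either situation, the restricted and the original subproblem have the same optimal value. This completes the proof of a).

For b), fix $n$. The argument in Case 1 shows that the entries on $K$ eventually lie below any prescribed $\chi>0$. Since $E(\chi)\to0$, Lemma 5.1 gives $x_j\to g\beta$ on $J$. The bound on the ratio is (8).

Finally, restricted solutions for $\rho^k=2^k\rho^0$ satisfy (R1) by a). They satisfy (R2) because $y^k\in Y_0$. □

**Remark 5.3** Case 1 and the proof of b) only require $n\ge2S+1$. In this fixed dimension, runs with a sufficiently large $\rho^0$ therefore reach arbitrarily small ratios. So do sequences with $\rho^0\le L$ that satisfy only (R1): take global minimizers for $\rho^k<\rho_1$ and restricted solutions afterwards. Thus neither the bound on $\rho^0$ nor (R2) can be omitted from Theorem 3.5.

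## 6 Conclusions

For strongly convex objectives without further constraints, the convergence theory of the penalty method in [1] can be strengthened to a global approximation guarantee for warm-started runs with power penalty terms. For the quadratic term, fixed $\kappa>1$ and $n\ge CS^2$, the best possible guarantee has order $(S/n)^3$. Larger powers lower the exponent in their range $n\ge CS^p$, but never to the exponent one of a random support. No function satisfying Condition 2.1 gives a guarantee that is independent of the dimension.

These are worst-case statements with unoptimized constants, and the examples need very large $n$. They do not contradict the experiments in [1], but they show that good conditioning alone cannot explain the observed solution quality. The exact order remains open for $S^p\gg n$, for the regularization method, and for the Kanzow–Kleinmichel-based terms.
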